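# How often can greedy Wasserstein reweighing fail?

Claude

*Autonomous unpublished manuscript*

## Abstract

Worah's reweighing algorithm tilts a training set towards a target set by greedily transporting a fraction $\alpha$ of the target's mass. Its guarantee assumes a small covering of the data and grows as a power of the dimension. We determine how far such a guarantee can be improved when $\alpha$ is random.

For any two datasets in any metric space, and for all tilts outside a set of measure $\delta$, greedy is within a factor $O(\delta^{-\log_2(3/2)})$ of the optimum at the same tilt. In particular, its expected approximation ratio at a uniformly random tilt is at most an absolute constant.

We construct datasets showing that this trade-off is best possible for every distribution of the tilt and every tie-breaking rule, even if only the output weights are judged. A second construction shows that the phenomenon is specific to $W_1$. For $W_p$ on the $d$-dimensional hypercube, the worst-case ratio at a typical tilt is $\Theta(d^{1-1/p})$.

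## 1 Introduction

A training set often differs from the population on which a model will be used. Suppose that $\mathcal S$ contains labeled records from one hospital and $\mathcal T$ contains unlabeled records from another. We can move a fraction $\alpha$ of the training weight onto the records of $\mathcal S$ that resemble those of $\mathcal T$. If we also limit how much weight any one record receives, this becomes a transportation problem.

Worah [1] proposes to solve the transportation step greedily, closest pair first. The obstacle is an example of Reingold and Tarjan [2], on which greedy matching of $n$ pairs loses a factor of order $n^\beta$, where

$$\beta=\log_2(3/2)\approx0.585 .$$

To avoid this example, [1] restricts the data to a few small balls in the hypercube $\{0,1\}^d$, and states an approximation ratio $O(d^c)$ with $c<1$.

That analysis does not use the tilt $\alpha$. We show that randomizing this one number replaces all the geometric assumptions, and we find the exact limit of what it achieves.

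- Theorem 3.1 shows that, for any pair of datasets, greedy loses a factor $K$ on at most an $O(K^{-1/\beta})$ fraction of tilts. Here $1/\beta\approx1.71$. The bound does not depend on the number of points, the dimension, the covering number or the range of distances.
- Theorem 3.2 gives a matching lower bound for every distribution of the tilt. It also shows that all the tilts in any prescribed finite list can be arbitrarily bad at once.
- Theorem 3.3 shows that no dimension-free bound exists for $W_p$ when $p>1$.

*Organization:* Section 2 reviews earlier work. Section 3 defines the problem and explains the results, and Section 4 works through a small hard instance. The supplement contains the precise statements and complete proofs.

## 2 Related work

Reingold and Tarjan [2] proved that greedy perfect matching has worst-case ratio $\Theta(n^\beta)$. Emek, Langner and Wattenhofer [3] proved the same bound for stable matchings, including bipartite ones. Our Lemma B.2 is a weighted form of the merging argument in these papers, and our lower bound builds on their configuration of points on a line. Ottolini and Steinerberger [4] bound the cost of the same algorithm under concave powers of the distance.

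Spare capacity has been studied for a different greedy rule, in which requests arrive in sequence and each takes its nearest free server. For adversarial arrivals, Caragiannis et al. [5] show that doubling the capacities leaves a logarithmic ratio, while multiplying them by an integer $g\ge3$ gives $g/(g-2)$; see also [6]. If arrivals are random or simultaneous, and only a $1-\varepsilon$ fraction of the demand is served, the ratio is $O(1/\varepsilon)$ [7, 8]. All these results compare the algorithm with an optimum that solves a harder instance. Corollary B.7 is a tight bound of this kind for closest-pair greedy. In our main theorem, the algorithm and the optimum solve the same instance.

Asking for a guarantee at most values of a resource parameter is Young's idea of loose competitiveness for caching [9]. His guarantee exempts inputs whose cost is below a threshold, and its ratio deteriorates as the threshold shrinks. Ours needs no exemption.

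Our proof uses two further known tools. One is the extension of a matching along augmenting paths, from online matching [10, 11]. The other is the martingale inequality of von Bahr and Esseen [12].

## 3 Problem statement and overview of results

An *instance* consists of two finite sets $\mathcal S,\mathcal T$ in a metric space, probability distributions $\mathbb P_{\mathcal S},\mathbb P_{\mathcal T}$ on them, and a cap $\kappa\ge1$. The sets may overlap. Write

$$\mu=\mathbb P_{\mathcal T},\qquad \nu=\kappa\,\mathbb P_{\mathcal S}.$$

A *reweighing at tilt* $\alpha\in(0,1]$ is a distribution $(1-\alpha)\mathbb P_{\mathcal S}+u$, where $0\le u\le\nu$ has total mass $\alpha$. Its *error* is its $W_1$ distance from $(1-\alpha)\mathbb P_{\mathcal S}+\alpha\mathbb P_{\mathcal T}$. Since $W_1$ depends only on the difference of its arguments, the error equals $W_1(u,\alpha\mu)$. Let $\mathrm{OPT}(\alpha)$ be the least possible error.

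### 3.1 Reweighing algorithm

**Algorithm 1.**

1. Give each $r\in\mathcal T$ supply $\alpha\mu(r)$ and each $b\in\mathcal S$ capacity $\nu(b)$.
2. Visit the pairs $(r,b)$ in nondecreasing order of distance, breaking ties arbitrarily. At each pair, ship as much as the remaining supply and capacity allow.
3. Let $u(b)$ be the amount received by $b$. Return $(1-\alpha)\mathbb P_{\mathcal S}+u$.

The supplies are those of GreedyAlgorithm in [1], and step 2 is its breadth-first search with all searches advancing together.

The cap $\kappa$ is our addition. The capacities printed in [1] are each at least the total supply, so they never bind, whereas the analysis there concerns perfect matchings. These are the cases of very large $\kappa$ and of $\alpha=\kappa=1$, respectively. If the datasets are first subsampled, as in [1], our upper bounds apply to the instance formed by the samples.

### 3.2 Theoretical results

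#### 3.2.1 Most tilts are good

**Theorem 3.1** (see Theorem B.4). *For every instance and every $\delta\in(0,1]$, Algorithm 1 has error $O(\delta^{-\beta})\,\mathrm{OPT}(\alpha)$ for all $\alpha$ outside a set of measure at most $\delta$. For uniformly random $\alpha$, its expected approximation ratio is $O(1)$.*

A first step is to compare greedy at tilt $\alpha$ with a solution at a larger tilt $a$. This loses a factor $(1-\alpha/a)^{-\beta}$. It is not enough, because OPT may double arbitrarily quickly, which forces $a$ to be very close to $\alpha$.

Our structural lemma (Lemma B.3) shows that this factor need not multiply the whole cost of the comparison solution. It multiplies only a concave mean, of order $\log_32$, of the distances to which each point ships. When OPT grows quickly, we build a comparison solution in which the expensive shipments use only a small share of every point's supply. The concave mean is then small enough to cancel the loss.

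#### 3.2.2 No distribution of the tilt does better

**Theorem 3.2** (see Theorem B.6). *For every distribution of $\alpha$ and every $\delta\in(0,1/4]$, there is an instance in a hypercube on which, with probability at least $\delta$, every run of Algorithm 1 has error $\Omega(\delta^{-\beta})\,\mathrm{OPT}(\alpha)$.*

The lower bound concerns the output weights, so rerouting the shipments afterwards cannot repair it. A small covering cannot prevent it either. After padding with zero coordinates, the instance is covered by a number of radius-zero balls that does not depend on $d$.

#### 3.2.3 The choice of $W_1$ is essential

Replacing distances by their $p$-th powers does not change the algorithm, but it does change the guarantee.

**Theorem 3.3** (see Theorem B.8). *Fix $p>1$. On $\{0,1\}^d$, the greedy shipments have $W_p$ approximation ratio $O(d^{1-1/p})$ for 99% of tilts. On some instances the ratio is $\Omega(d^{1-1/p})$ for every $\alpha>1/2$.*

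## 4 Example: a decoy on the line

The following instance, with masses left unnormalized, is a small case of our construction.

| Point | $b_1$ | $r_1$ | $b_2$ | $r_2$ | $b_3$ | $r_3$ | $b_4$ | $r_4$ | $b_5$ |
|---|---|---|---|---|---|---|---|---|---|
| Position | 0 | 2 | 3 | 5 | 9 | 11 | 12 | 14 | 27 |
| Supply | | 8 | | 7 | | 6 | | 5 | |
| Capacity | 8 | | 7 | | 6 | | 5 | | 4 |

Sending each $r_i$ to $b_i$ costs 52. Greedy instead fills $b_2$, $b_4$ and $b_3$ before $r_4$ ships anything, and $r_4$ then fills the distant decoy $b_5$. The output is $u=(4,7,6,5,4)$, with error 96.

Because the capacities decrease from left to right, the decoy is still filled when all supplies shrink by up to $1/8$. With $L$ supply points, the loss has order $L^\beta$ and survives a shrinkage of $1/(2L)$. The full construction uses many copies, each of which stays inactive until a chosen tilt and then outweighs all earlier copies.

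## References

1. P. Worah. Enhancing selectivity using Wasserstein distance based reweighing. arXiv:2401.11562, 2024.
2. E. M. Reingold and R. E. Tarjan. On a greedy heuristic for complete matching. *SIAM J. Comput.* 10, 1981.
3. Y. Emek, T. Langner and R. Wattenhofer. The price of matching with metric preferences. *ESA*, 2015. See also arXiv:1112.4632.
4. A. Ottolini and S. Steinerberger. Greedy matching in optimal transport with concave cost. *Ann. Fenn. Math.* 50, 2025.
5. I. Caragiannis, A. Filos-Ratsikas, S. K. S. Frederiksen, K. A. Hansen and Z. Tan. Truthful facility assignment with resource augmentation: an exact analysis of serial dictatorship. arXiv:1602.08023, 2016.
6. S. Arndt, J. Ascher and K. Pruhs. Resource augmentation analysis of the greedy algorithm for the online transportation problem. arXiv:2307.08832, 2023.
7. N. Anari, M. Charikar and P. Ramakrishnan. Distortion in metric matching with ordinal preferences. *EC*, 2023.
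8. M. Charikar, A. Haqi, J. Hastings, Y. Huang and P. Ramakrishnan. Sublinear metric distortion for matching. arXiv:2611.05777, 2026.
9. N. E. Young. On-line file caching. *Algorithmica* 33, 2002.
10. B. Kalyanasundaram and K. Pruhs. Online weighted matching. *J. Algorithms* 14, 1993.
11. S. Khuller, S. G. Mitchell and V. V. Vazirani. On-line algorithms for weighted bipartite matching and stable marriages. *Theoret. Comput. Sci.* 127, 1994.
12. B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 1965.

## A Supplement

Section B states the results with explicit constants, which we have not optimized. Section C proves them. Throughout,

$$q=1+\beta=\log_23,\qquad \theta=1/q=\log_32,$$

so that $2^q=3$, $3^\theta=2$ and $\beta\theta=1-\theta$.

## B Formal setup and theorem statements

### B.1 Stable plans

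Call the points of $\mathcal T$ red and those of $\mathcal S$ blue. A common point has one copy of each color, and points of weight zero are discarded. Write $|rb|$ for distance.

An *$\alpha$-plan* is a matrix $\pi(r,b)\ge0$ with row sums $\alpha\mu(r)$ and column sums $\bar\pi(b)\le\nu(b)$. A blue point is *full* if $\bar\pi(b)=\nu(b)$. The cost of the plan is $c(\pi)=\sum_{r,b}\pi(r,b)|rb|$.

Thus $\mathrm{OPT}(\alpha)$ is the least cost of an $\alpha$-plan. As the value of a parametric linear program, it is convex and piecewise linear on $[0,1]$. It is nonnegative and vanishes at $0$, so it is nondecreasing, and strictly increasing where positive.

**Definition B.1.** A plan is *stable* if every red–blue pair $(r,b)$ satisfies at least one of the following:

- (i) $r$ ships nothing farther than $|rb|$;
- (ii) $b$ is full and receives nothing from farther than $|rb|$.

Algorithm 1 produces a stable plan, since after $(r,b)$ is visited, either $r$ is exhausted or $b$ is full. Applying the definition at distance zero shows that every stable $\alpha$-plan $\gamma$ satisfies

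$$\gamma(r,b)=\min\{\alpha\mu(r),\nu(b)\}\quad\text{whenever }|rb|=0. \tag{1}$$

Let $G(\alpha)$ be the largest cost of a stable $\alpha$-plan. Let $\mathrm{Err}(\alpha)$ be the smallest value of $W_1(\bar\gamma,\alpha\mu)$ over stable $\alpha$-plans. The stable pairs $(\alpha,\gamma)$ form a finite union of polytopes, so both functions are well defined and measurable. We have

$$\mathrm{OPT}\le\mathrm{Err}\le G .$$

We bound $G$ from above and Err from below, so our results hold for all tie-breaking rules. By (1), $G(\alpha)=0$ whenever $\mathrm{OPT}(\alpha)=0$, and we then define their ratio to be 1.

### B.2 Upper bound

**Lemma B.2.** *Let $\gamma$ be stable. Let $b_{-1},r_0,b_0,\dots,r_N,b_N$ be an alternating sequence of blue and red points, possibly with repetitions. Suppose that $\gamma(r_i,b_{i-1})>0$ for $0\le i\le N$, and that $b_N$ is not full. Put $g_i=|r_ib_{i-1}|$ and $o_i=|r_ib_i|$. Then*

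$$\sum_{i=0}^N(g_i+o_i)\le2\Big(\sum_{i=0}^No_i^\theta\Big)^q .$$

For an $a$-plan $\pi$, define

$$\phi(r)=\Big(\sum_b\frac{\pi(r,b)}{a\mu(r)}\,|rb|^\theta\Big)^q,\qquad \Phi(\pi)=\sum_r a\mu(r)\phi(r).$$

Jensen's inequality gives $\Phi(\pi)\le c(\pi)$.

**Lemma B.3 (Structural lemma).** *Let $0<\alpha<a\le1$ and $\varepsilon=1-\alpha/a$. Every $a$-plan $\pi$ satisfies*

$$G(\alpha)\le11\,c(\pi)+7\,\varepsilon^{-\beta}\,\Phi(\pi).$$

**Theorem B.4.** *For every instance and every $\delta\in(0,1]$, there is a set of tilts of Lebesgue measure at most $\delta$ outside which*

$$G(\alpha)\le\big(88+102\,\delta^{-\beta}\big)\,\mathrm{OPT}(\alpha).$$

*If $\alpha$ is uniform on a subinterval of $(0,1]$ of length $w$, then $\mathbb E[G(\alpha)/\mathrm{OPT}(\alpha)]\le334\,w^{-\beta}$.*

### B.3 Lower bounds

**Lemma B.5.** *Let $L=2^k$ with $k\ge0$, and let $(s_j,t_j]$ be finitely many disjoint nonempty subintervals of $(0,1]$. There is an instance in a hypercube, with $\kappa=2$, such that for every $j$ and every tilt*

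$$t_j-\frac{t_j-s_j}{2L}<\alpha\le t_j,$$

*we have $\mathrm{OPT}(\alpha)>0$ and*

$$\mathrm{Err}(\alpha)\ge\frac{L^\beta}{6}\,\mathrm{OPT}(t_j)\ge\frac{L^\beta}{6}\,\mathrm{OPT}(\alpha).$$

**Theorem B.6.**

*(a) For every probability distribution $\Lambda$ on $(0,1]$ and every $\delta\in(0,1/4]$, some instance in a hypercube satisfies*

$$\Pr_{\alpha\sim\Lambda}\left[\frac{\mathrm{Err}(\alpha)}{\mathrm{OPT}(\alpha)}\ge\frac{\delta^{-\beta}}{21}\right]\ge\delta .$$

*(b) For every finite set of tilts and every $K$, some instance in a hypercube has $\mathrm{Err}/\mathrm{OPT}\ge K$ at all of them.*

For a uniform tilt, the moments of the ratio of order less than $1/\beta$ are therefore bounded over all instances. No distribution of the tilt bounds a moment of order greater than $1/\beta$.

**Corollary B.7.** *Let $0<\alpha<a\le1$ and $\varepsilon=1-\alpha/a$. Every instance has $G(\alpha)\le18\,\varepsilon^{-\beta}\,\mathrm{OPT}(a)$. If $\varepsilon<1/2$, some instance has $\mathrm{Err}(\alpha)\ge\varepsilon^{-\beta}\,\mathrm{OPT}(a)/14>0$.*

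### B.4 Higher powers of the distance

Let $c_p(\pi)=\sum_{r,b}\pi(r,b)|rb|^p$, and let $\mathrm{OPT}_p(\alpha)$ be its minimum over $\alpha$-plans. The ratio in Theorem 3.3 is $(c_p/\mathrm{OPT}_p)^{1/p}$.

**Theorem B.8.** *Let $p>1$ and $d\ge5$.*

*(a) For every instance in $\{0,1\}^d$ and every $\delta\in(0,1]$, outside a set of tilts of measure at most $\delta$, every stable $\alpha$-plan has $c_p(\gamma)\le190\,\delta^{-\beta}d^{p-1}\,\mathrm{OPT}_p(\alpha)$.*

*(b) There is an instance in $\{0,1\}^d$ such that, for every $\alpha\in(1/2,1]$, every stable $\alpha$-plan has*

$$c_p(\gamma)\ge\frac{(d/10)^{p-1}}{2(p+1)}\,\mathrm{OPT}_p(\alpha)>0 .$$

## C Proofs and details

### C.1 Proof of Lemma B.2

Put $g_{N+1}=\infty$. For $0\le i<j\le N+1$, stability of the pair $(r_i,b_{j-1})$ gives $\min(g_i,g_j)\le|r_ib_{j-1}|$. By the triangle inequality, the list

$$g_0,\ o_0,\ g_1,\ o_1,\ \dots,\ g_N,\ o_N,\ g_{N+1}$$

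has the following property: the smaller of any two $g$-entries is at most the sum of the entries strictly between them.

We prove the inequality for all nonnegative lists with this property, by induction on $N$. For $N=-1$ both sides vanish. Otherwise let $g_i$ be a smallest $g$-entry. Comparing it with $g_{i+1}$ gives $g_i\le o_i$.

If $i=0$, delete $g_0$ and $o_0$. The property persists. The left side of the inequality decreases by at most $2o_0$. The right side decreases by at least $2o_0$, since $x\mapsto x^q$ is superadditive.

If $i\ge1$, then also $g_i\le o_{i-1}$. Replace $o_{i-1},g_i,o_i$ by one $o$-entry equal to their sum. The property persists and the left side is unchanged. The right side does not increase, because

$$(x+2y)^\theta\le x^\theta+y^\theta\qquad(0\le y\le x).$$

Indeed, $(x+2y)^\theta-x^\theta$ is nonincreasing in $x$ and equals $y^\theta$ at $x=y$.

In both cases the induction hypothesis finishes the proof. ∎

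### C.2 Proof of Lemma B.3

We use the von Bahr–Esseen inequality [12]: if $X_0,\dots,X_n$ are martingale differences and $1\le q\le2$, then

$$\mathbb E\Big|\sum_iX_i\Big|^q\le2\sum_i\mathbb E|X_i|^q .$$

**A random alternating path.** Fix a stable $\alpha$-plan $\gamma$, and put $\lambda=\alpha/a=1-\varepsilon$. Consider the following walk.

- From a red point $r$, move to the blue point $b$ with probability $\pi(r,b)/(a\mu(r))$.
- From a blue point $b$, move to the red point $r$ with probability $\gamma(r,b)/\nu(b)$. With the remaining probability, stop.

The walk can stop only at a blue point that is not full under $\gamma$. Let $U$ be its red-to-red transition matrix, and let $m=a\mu$, viewed as a row vector. Then

$$(mU)(r)=\sum_b\frac{\bar\pi(b)}{\nu(b)}\,\gamma(r,b)\le\alpha\mu(r)=\lambda m(r).$$

Start the walk from the finite positive measure $\sigma=m-mU$, and write $\mathbb E$ for integration against the resulting measure on walks. We do not normalize this measure, which does not affect the martingale inequality.

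Denote the walk by $r_0,b_0,\dots,r_N,b_N$. The event $\{N\ge i,\ r_i=r\}$ has measure $m_i(r)$, where $m_i=\sigma U^i$. Telescoping gives

$$\sum_{i\ge0}m_i=m,\qquad\sum_{i\ge n}m_i=mU^n\le\lambda^nm. \tag{2}$$

In particular, almost every walk stops. Let $b_{-1}$ be a farthest blue point to which $\gamma$ ships from $r_0$, and define $g_i,o_i$ as in Lemma B.2. By (2),

$$\mathbb E\sum_io_i=c(\pi),\qquad\mathbb E\sum_i\phi(r_i)=\Phi(\pi). \tag{3}$$

The steps from $b$ to $r$ have total measure $\gamma(r,b)\bar\pi(b)/\nu(b)$. The rest of row $r$ of $\gamma$ has mass $\alpha\mu(r)-(mU)(r)\le\sigma(r)$, so its cost is covered by the term $g_0$ of the walks that start at $r$. Hence $c(\gamma)\le\mathbb E\sum_ig_i$.

Write $\sum_io_i^\theta=A+Y$, where

$$A=\sum_{i\le N}\phi(r_i)^\theta,\qquad Y=\sum_{i\ge0}X_i,\qquad X_i=\big(o_i^\theta-\phi(r_i)^\theta\big)\mathbf 1_{i\le N}.$$

Lemma B.2, convexity and $2^q=3$ give

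$$c(\gamma)+c(\pi)\le2\,\mathbb E(A+Y)^q\le3\,\mathbb EA^q+3\,\mathbb E|Y|^q. \tag{4}$$

**The term $Y$.** By the definition of $\phi$, the variable $X_i$ has mean zero given the walk up to $r_i$, or up to an earlier stop. So the $X_i$ are martingale differences. Moreover, $|X_i|^q\le o_i+\phi(r_i)$ for $i\le N$. The von Bahr–Esseen inequality, Fatou's lemma and (3) yield

$$\mathbb E|Y|^q\le2\big(c(\pi)+\Phi(\pi)\big)\le4\,c(\pi). \tag{5}$$

**The term $A$.** Put $z_i=\lambda^{-(1-\theta)i}$. Then $\phi(r_i)^\theta=(z_i\phi(r_i))^\theta(\lambda^{\theta i})^{1-\theta}$, so Hölder's inequality gives

$$A^q\le(1-\lambda^\theta)^{-\beta}\sum_{i\le N}z_i\,\phi(r_i).$$

The $z_i$ increase, so summation by parts and (2) give

$$\sum_iz_im_i\le m\sum_iz_i(1-\lambda)\lambda^i=\frac{\varepsilon}{1-\lambda^\theta}\,m .$$

Since $1-\lambda^\theta\ge\theta\varepsilon$, we obtain

$$\mathbb EA^q\le\varepsilon(1-\lambda^\theta)^{-q}\,\Phi(\pi)\le q^q\varepsilon^{-\beta}\,\Phi(\pi). \tag{6}$$

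Substitute (5) and (6) into (4), and use $3q^q<7$. ∎

### C.3 Proof of Theorem B.4

**Extending a plan.** Let $s<t$, let $\pi$ be an $s$-plan, and let $\pi^*$ be an optimal $t$-plan. We claim that there is a matrix $\rho\ge0$ such that $\pi+\rho$ is a $t$-plan and

$$c(\rho)\le c(\pi)+\mathrm{OPT}(t). \tag{7}$$

Send flow $\pi^*(r,b)$ from $r$ to $b$, and flow $\pi(r,b)$ from $b$ to $r$. Each red point has net outflow $(t-s)\mu(r)$, and each blue point has net inflow $\bar\pi^*(b)-\bar\pi(b)$. Decompose the flow into cycles and paths from net sources to net sinks. All the sinks are blue.

Let $\rho(r,b)$ be the amount on paths that start at $r$ and end at $b$. Its row sums are $(t-s)\mu$, and $\bar\pi+\bar\rho\le\max(\bar\pi,\bar\pi^*)\le\nu$. The triangle inequality along each path gives (7).

**A layered plan.** If $\mathrm{OPT}(1)=0$ there is nothing to prove. Otherwise, for $j\ge0$ define $V_j$, $a_j$ and $\ell_j$ by

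$$V_j=4^{-j}\,\mathrm{OPT}(1),\qquad\mathrm{OPT}(a_j)=V_j,\qquad\ell_j=a_j-a_{j+1}.$$

Every tilt with positive optimum lies in some interval $(a_{k+1},a_k]$. Put

$$H_k=\sum_{j\ge k}2^{k-j}\ell_j,\qquad\text{so that}\qquad\sum_{k\ge0}H_k\le2\sum_j\ell_j\le2. \tag{8}$$

Fix $k$ and $n>k$. Start with an optimal $a_n$-plan $\rho_n$, and extend it successively to the tilts $a_{n-1},\dots,a_k$. This gives $a_j$-plans $\pi_j=\rho_n+\dots+\rho_j$. We claim that

$$c(\rho_j)\le\tfrac32V_j,\qquad c(\pi_j)\le2V_j .$$

This holds for $j=n$. If $c(\pi_{j+1})\le2V_{j+1}=V_j/2$, then (7) gives both bounds for $j$.

The row sums of $\rho_j$ are $\ell_j\mu$ for $j<n$, and $a_n\mu$ for $j=n$. Put $v_j=2^{k-j}$ and

$$H^{(n)}=v_na_n+\sum_{j=k}^{n-1}v_j\ell_j,$$

which tends to $H_k$ as $n\to\infty$. Since $|rb|^\theta=(v_j^{-\beta}|rb|)^\theta v_j^{1-\theta}$, Hölder's inequality over the pairs $(j,b)$ gives

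$$\Big(\sum_b\pi_k(r,b)|rb|^\theta\Big)^q\le\big(H^{(n)}\mu(r)\big)^\beta\sum_{j=k}^nv_j^{-\beta}\sum_b\rho_j(r,b)|rb| .$$

Divide by $(a_k\mu(r))^\beta$ and sum over $r$. As $v_j^{-\beta}=(3/2)^{j-k}$,

$$\Phi(\pi_k)\le\Big(\frac{H^{(n)}}{a_k}\Big)^\beta\cdot\frac32V_k\sum_{i\ge0}\Big(\frac38\Big)^i=\frac{12}5\Big(\frac{H^{(n)}}{a_k}\Big)^\beta V_k .$$

**The exceptional set.** Let $a_{k+1}<\alpha<a_k$. Apply Lemma B.3 to $\pi_k$ with $\varepsilon=(a_k-\alpha)/a_k$, and let $n\to\infty$. Since $V_k\le4\,\mathrm{OPT}(\alpha)$,

$$\frac{G(\alpha)}{\mathrm{OPT}(\alpha)}\le88+68\Big(\frac{H_k}{a_k-\alpha}\Big)^\beta. \tag{9}$$

Discard the intervals $[a_k-\delta H_k/2,\ a_k]$ for all $k$. By (8), their total length is at most $\delta$. At every remaining tilt with positive optimum, the right side of (9) is at most

$$88+68(2/\delta)^\beta=88+102\,\delta^{-\beta}.$$

Finally, let $\alpha$ be uniform on an interval of length $w$. For each $x\in(0,1]$, the ratio exceeds $88+102(xw)^{-\beta}$ with probability at most $x$. Integrating this quantile bound over $x$ shows that the expectation is at most

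$$88+\frac{102}{1-\beta}\,w^{-\beta}\le334\,w^{-\beta}. \qquad∎$$

### C.4 Proof of Lemma B.5

**One gadget.** Let $\Delta_v=(3^{v+1}-1)/2$, and let $v(i)$ be the exponent of the largest power of two dividing $i$. Place integer points

$$b_1<r_1<b_2<\dots<b_L<r_L<b_{L+1}$$

with $r_i-b_i=2$ and $b_{i+1}-r_i=\Delta_{v(i)}$. Since $\Delta_0=1$ and $\Delta_{v+1}=3\Delta_v+1$, induction on $v$ gives

$$r_i-b_{i-2^v+1}=\Delta_v+1\qquad\text{whenever }2^v\text{ divides }i. \tag{10}$$

For $1\le i\le L+1$, put

$$w_i=\frac{2(2L+1-i)}{L(3L+1)}.$$

These weights satisfy

$$\sum_{i\le L}w_i=1,\qquad w_{i+1}\le\Big(1-\frac1{2L}\Big)w_i,\qquad\frac1{2L}\le w_{L+1}\le\frac12. \tag{11}$$

Given an interval $(s,t]$ and a mass $M$, put $e=(t-s)M$, $\mu(r_i)=Mw_i$ and $\nu(b_i)=ew_i$. Also place a *private* blue point of capacity $sMw_i$ at the location of each $r_i$. The gadget has red mass $M$ and capacity at most $3M/2$.

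**The instance.** Number the given intervals from left to right, and take one gadget for each. Place the gadgets and one extra blue point on the integer line, more than $\Delta_k$ apart from each other. Let $\{0,\dots,D\}$ contain all the points. The map $x\mapsto1^x0^{D-x}$ embeds them isometrically in $\{0,1\}^D$.

Choose positive masses $M_j$ successively so that

$$e_j=(t_j-s_j)M_j\ge D\sum_{l<j}M_l,$$

and rescale them to sum to 1. Give the extra blue point the capacity that brings the total to 2.

**The optimum.** At tilt $t_j$, every later gadget fits into its private points at no cost. In gadget $j$, each $r_i$ fills its private point and sends the remaining $e_jw_i$ to $b_i$, at total cost $2e_j$. The earlier gadgets can ship to any remaining capacity, at cost at most $D\sum_{l<j}M_l\le e_j$. Therefore

$$\mathrm{OPT}(t_j)\le3e_j. \tag{12}$$

For $\alpha>s_j$, the supply of gadget $j$ does not fit into its private points, so $\mathrm{OPT}(\alpha)>0$.

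**Stable plans.** Fix $\alpha$ in the stated range for $j$, and a stable $\alpha$-plan. We work in gadget $j$. By (1), each private point is filled by its own red point. By (11), the supply left at $r_i$ is

$$(\alpha-s_j)M_jw_i\ge\Big(1-\frac1{2L}\Big)e_jw_i\ge\nu(b_{i+1}). \tag{13}$$

We claim that, for $1\le i\le L$, the point $b_{i+1}$ is full and receives nothing from farther than $\Delta_{v(i)}$. We use induction on $v(i)$.

Apply Definition B.1 to $(r_i,b_{i+1})$. Alternative (ii) is the claim, so suppose that $r_i$ ships nothing farther than $\Delta_{v(i)}$. By (10), the only non-private blue points that can lie within this distance are $b_{i+1}$ and the points $b_{l+1}$ with $i-2^{v(i)}<l<i$.

Each such $l$ has $v(l)<v(i)$ and $l+2^{v(l)}\le i$. Hence (10) gives $|r_ib_{l+1}|\ge\Delta_{v(l)}+1$, and by induction $b_{l+1}$ receives nothing from $r_i$. So $r_i$ sends all its remaining supply to $b_{i+1}$. By (13) it fills that point alone, which proves the claim.

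In particular, the decoy $b_{L+1}$ is full. It lies at distance at least $\Delta_k\ge3^k$ from every red point, so

$$\mathrm{Err}(\alpha)\ge3^ke_jw_{L+1}\ge\frac{3^k}{2L}\,e_j=\frac{L^\beta}2\,e_j .$$

Together with (12), this proves the lemma. ∎

### C.5 Proofs of Theorem B.6 and Corollary B.7

For part (a), choose a power of two $L$ with $1/(8\delta)<L\le1/(4\delta)$, and an integer $n$ with $\Lambda((0,1/n])\le1/2$. Partition $(1/n,1]$ into the cells

$$\Big(\frac{i-1}{2Ln},\ \frac{i}{2Ln}\Big],\qquad2L<i\le2Ln,$$

and group the cells by $i$ modulo $2L$. Some group has probability at least $1/(4L)\ge\delta$.

As $t$ ranges over the right endpoints of this group, the intervals $(t-1/n,t]$ are disjoint and lie in $(0,1]$. Apply Lemma B.5 to them. On every cell of the group, the ratio is at least

$$\frac{L^\beta}6\ge\frac{(8\delta)^{-\beta}}6\ge\frac{\delta^{-\beta}}{21}.$$

For part (b), list the tilts as $t_1<\dots<t_n$ and put $t_0=0$. Apply Lemma B.5 to the intervals $(t_{j-1},t_j]$, with $L^\beta\ge6K$.

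The upper bound in Corollary B.7 is Lemma B.3 for an optimal $a$-plan, together with $\Phi\le c$. For the lower bound, apply Lemma B.5 to the single interval $(0,a]$, with $1/(4\varepsilon)\le L<1/(2\varepsilon)$. Then $L^\beta/6\ge\varepsilon^{-\beta}/14$. ∎

### C.6 Proof of Theorem B.8

Nonzero distances in $\{0,1\}^d$ lie in $[1,d]$, so $c\le c_p\le d^{p-1}c$. Part (a) therefore follows from Theorem B.4.

For part (b), choose a power of two $L$ with $5L\le d<10L$, and put $J=4L$. The Hadamard code gives words $h_0,\dots,h_{J-1}\in\{0,1\}^{4L}$ at pairwise distance $2L$. Define $J$ paths by

$$x_{j,i}=(h_j,\ 1^i0^{L-i},\ 0^{d-5L}),\qquad0\le i\le L .$$

For $i\ge1$, give $x_{j,i}$ red mass $M_j$ and blue capacity $(j/J)M_j$. The endpoint $x_{j,0}$ is blue only, with capacity $(2-j/J)LM_j$. Choose positive masses with

$$M_j\ge JL^{p+1}\sum_{l<j}M_l,\qquad L\sum_jM_j=1 .$$

The total capacity is 2.

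Given $\alpha\in(1/2,1]$, choose $j$ with $1/J<\alpha-j/J\le2/J$. Then $1\le j\le J-2$. For $l\in\{j,j+1\}$, the supply at each red point of path $l$ exceeds the capacity there by

$$e_l=(\alpha-l/J)M_l>0 .$$

We have $Le_l\le M_l/2\le\alpha M_l$ and $e_j\ge M_j/J$.

We first construct a cheap plan.

- On paths $l>j+1$, all mass stays in place.
- On paths $l\in\{j,j+1\}$, the point $x_{l,i}$ sends $(L-i+1)e_l$ to $x_{l,i-1}$ and keeps the rest. This respects supplies and capacities, and costs at most $L^2e_l$.
- On paths $l<j$, all mass goes to $x_{l,0}$. The total cost is at most $L^{p+1}\sum_{l<j}M_l\le e_j$.

Hence

$$0<\mathrm{OPT}_p(\alpha)\le2L^2(e_j+e_{j+1}).$$

Now let $\gamma$ be stable. By (1), on paths $j$ and $j+1$ each blue point other than the endpoint is filled by the red point at the same location. Distinct paths are at distance at least $2L$, so the excess at $x_{l,i}$ travels a distance of at least $i$. Therefore

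$$c_p(\gamma)\ge(e_j+e_{j+1})\sum_{i=1}^Li^p\ge(e_j+e_{j+1})\frac{L^{p+1}}{p+1}.$$

The ratio $c_p(\gamma)/\mathrm{OPT}_p(\alpha)$ is thus at least $L^{p-1}/(2(p+1))$, and $L>d/10$. ∎
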